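# A Short Complexity Proof for a Parameterized Logarithmic Kernel Function in Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the iteration bounds of Derbal and Kebbiche for a feasible primal-dual interior-point method for semidefinite optimization, based on a kernel function with parameter $q\ge1$. Their algorithm, default step size and explicit constant in the inner iteration bound are all retained. Started near the central path, with the usual parameter choices, the method needs $O(q\sqrt n(1+\log\sqrt n)^{\frac{q+1}{q}}\log\frac n\varepsilon)$ iterations with large updates and $O(q^{\frac32}(1+\log\sqrt q)^{\frac{q+1}{q}}\sqrt n\log\frac n\varepsilon)$ with small updates.

The proof compares each new iterate with the midpoint of its scaled primal and dual parts. This midpoint commutes with the current scaled iterate, so neither singular value inequalities nor derivatives of matrix functions are needed.

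**Keywords** kernel function; interior-point methods; semidefinite optimization; iteration bound; Nesterov–Todd direction

**2000 MR Subject Classification** 90C22; 90C51

## 1 Introduction

In primal-dual interior-point methods (IPMs) based on a kernel function, one function of a real variable supplies both the search direction and the measure of distance to the central path. Peng, Roos and Terlaky [9] showed that self-regular kernels reduce the large-update bound to $O(\sqrt n\log n\log\frac n\varepsilon)$, for linear optimization (LO) and for semidefinite optimization (SDO). Bai, El Ghami and Roos [2] simplified the LO analysis by introducing eligible kernels. Their scheme was carried over to SDO by Wang, Bai and Roos [10] and by El Ghami, Bai and Roos [7], and it is the simplest earlier route known to us.

Derbal and Kebbiche [6] applied this scheme to

$$\psi(t)=\frac{t^2-1-\log t}{2}+\frac{e^{t^{-q}-1}-1}{2q},\qquad t>0,\quad q\ge1. \tag{1}$$

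In this paper we prove their main result [6, Theorem 3.14], and both resulting complexity bounds, by a more elementary argument. Table 1 lists what is replaced.

**Table 1.** Ingredients of the Two Proofs

| Task | Scheme of [2, 7, 10], as used in [6] | This paper |
|---|---|---|
| Handling noncommuting matrices | Multiplicative singular value inequality, and a second derivative estimate for trace functions | One tangent inequality in a triangularizing basis (Lemma 3.1) |
| Decrease in an inner iteration | Lemmas 4.2–4.5 of [2] | A scalar Taylor estimate (Lemma 3.2) |
| Growth in a $\mu$-update | The extremal result [2, Theorem 3.2], further eligibility conditions, and estimates for the inverse of $\psi$ | Two pointwise inequalities (Lemma 3.3) |

Our contribution is the midpoint inequality of Lemma 3.1 and its use in Lemma 3.2. We have not seen this argument in the kernel function literature, but its ingredients are classical. Reading eigenvalues from the symmetric part of a triangularized matrix is the device behind Fan's majorization theorem [8], and the summation that follows is the proof of Peierls' trace inequality. Discarding a skew-symmetric part is common in analyses of the Nesterov–Todd direction [5]. The sum and difference of the scaled directions are used in full-step methods such as Darvay's [4]. The matrix arithmetic-geometric mean inequality [3] is a related comparison with a midpoint, which we do not need.

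The step length $1/\psi''(r)$ and the target decrease $\alpha\delta^2$ in Lemma 3.2 come from [2]. The first pointwise inequality in Lemma 3.3 is also known; see [1]. Lemmas 2.1 and 2.3 and the upper bound in Lemma 2.2 appear in [6]. All of these are proved here, and no cited result is used as a step in a proof.

Section 2 describes the algorithm and the scalar properties of $\psi$. Section 3 contains the complexity analysis, and Section 4 some concluding remarks.

We write $S^n$ for the real symmetric $n\times n$ matrices, $E$ for the identity and $\succeq$ for the semidefinite order. The symbol $\|\cdot\|$ is the Frobenius norm of a matrix or the Euclidean norm of a vector. Scalar functions act on symmetric matrices through their eigenvalues. We put $p=\frac{q+1}{q}\in(1,2]$.

## 2 The SDO Problem

Given $C\in S^n$, $b\in\mathbb R^m$ and linearly independent $A_1,\dots,A_m\in S^n$, consider the pair

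$$\text{(SDO)}\quad\min\{\operatorname{tr}(CX):\ \operatorname{tr}(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$\text{(SDD)}\quad\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

A feasible triple $(X,y,S)$ is *strictly feasible* if $X,S\succ0$.

### 2.1 Proximity Functions and Search Directions

Fix a strictly feasible triple and $\mu>0$. The Nesterov–Todd scaling matrix $D\succ0$ is given by $D^2=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$. It satisfies $D^2SD^2=X$, so we may set

$$V=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DSD.$$

Let $v=(v_1,\dots,v_n)$ be the vector of eigenvalues of $V$. Since $V^2=D^{-1}XSD/\mu$, the numbers $v_i^2$ are the eigenvalues of $XS/\mu$. The two proximity measures are

$$\Psi(V)=\operatorname{tr}\psi(V)=\sum_i\psi(v_i),\qquad \delta(V)=\tfrac12\|\psi'(V)\|.$$

With $\bar A_i=DA_iD/\sqrt\mu$, the scaled direction solves

$$\operatorname{tr}(\bar A_iD_X)=0\ \ (i=1,\dots,m),\qquad \sum_i\Delta y_i\bar A_i+D_S=0,\qquad D_X+D_S=-\psi'(V). \tag{2}$$

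Thus $D_S$ and $D_X$ are the orthogonal projections of $-\psi'(V)$ onto the span of the $\bar A_i$ and onto its complement in $S^n$. Writing $\delta=\delta(V)$, we get

$$\|D_X\|\le2\delta,\qquad\|D_S\|\le2\delta,\qquad\|D_X-D_S\|=\|D_X+D_S\|=2\delta. \tag{3}$$

A step of size $\alpha$ leads to

$$X_+=\sqrt\mu\,D(V+\alpha D_X)D,\qquad y_+=y+\alpha\Delta y,\qquad S_+=\sqrt\mu\,D^{-1}(V+\alpha D_S)D^{-1}. \tag{4}$$

By (2), the equality constraints are preserved. If $X_+,S_+\succ0$, let $V_+$ be the new scaled matrix. Its squared eigenvalues are the eigenvalues of $X_+S_+/\mu$, and hence of $(V+\alpha D_X)(V+\alpha D_S)$.

### 2.2 The Primal-dual Algorithm

The default step size of [6, (27)] is $\tilde\alpha=1/\Lambda(\delta)$, where

$$\Lambda(\delta)=1+(2q+1)(1+4\delta)\,\ell(\delta)^p,\qquad \ell(\delta)=1+\log(2+8\delta). \tag{5}$$

The algorithm in [6] starts from $X=S=E$, where $\Psi(V)=0$. We allow any strictly feasible start with $\Psi(V)\le\tau$.

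> **Algorithm**
>
> **Input:** $q\ge1$, $\tau\ge1$, $0<\theta<1$, $0<\varepsilon<n$, $\mu=1$, and a strictly feasible $(X,y,S)$ with $\Psi(V)\le\tau$.
>
> While $n\mu\ge\varepsilon$, perform an *outer iteration*:
>
> 1. Replace $\mu$ by $(1-\theta)\mu$, so that $V$ becomes $V/\sqrt{1-\theta}$.
> 2. While $\Psi(V)>\tau$, perform an *inner iteration*: solve (2), take the step (4) with $\alpha=\tilde\alpha$, and recompute $V$.

### 2.3 Properties of the Kernel Function

Differentiating (1) gives $\psi'(t)=t-h(t)$ and $\psi''(t)=1-h'(t)$, where

$$h(t)=\frac1{2t}+\frac{e^{t^{-q}-1}}{2t^{q+1}},\qquad -th'(t)=\frac1{2t}+(q+1+qt^{-q})\frac{e^{t^{-q}-1}}{2t^{q+1}}. \tag{6}$$

Both $h$ and $-h'$ are positive and decreasing. Consequently:

- **(a)** $\psi''$ is decreasing and exceeds $1$, while $\psi(1)=\psi'(1)=0$ and $\psi''(1)=q+2$;
- **(b)** $\psi'(t)/t$ is increasing, that is, $s\mapsto\psi(\sqrt s)$ is convex;
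- **(c)** $\psi(t)-t^2/2$ is decreasing.

**Lemma 2.1.** *For $t>0$ we have $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$. For $t\ge1$ we have $\psi(t)\le\frac{q+2}2(t-1)^2$.*

*Proof.* By (a), Taylor expansion at $1$ gives the first and last inequalities. Expansion at $t$ gives

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.\qquad\square$$

**Lemma 2.2.** *For each $\delta>0$ there is a unique $r\in(0,1)$ with $\psi'(r)=-4\delta$, and*

$$\frac{4\delta}r\le\psi''(r)\le\Lambda(\delta).$$

*Proof.* On $(0,1]$ the function $\psi'$ increases from $-\infty$ to $0$, so $r$ exists and is unique. We have $h(r)=r+4\delta$, and (6) shows that

$$\frac{h(r)}r\le-h'(r)\le(2q+1)\,r^{-q-1}h(r).$$

The left inequality gives the lower bound. Since $e^{r^{-q}-1}\le2h(r)\le2+8\delta$, we have $r^{-q}\le\ell(\delta)$, so $r^{-q-1}\le\ell(\delta)^p$. The right inequality and $h(r)\le1+4\delta$ now give the upper bound. $\square$

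### 2.4 Properties of $\Psi(V)$ and $\delta(V)$

**Lemma 2.3.** *For $V\succ0$ we have $\delta(V)\ge\sqrt{\Psi(V)/2}$.*

*Proof.* Sum $\psi(v_i)\le\frac12\psi'(v_i)^2$ over $i$. $\square$

## 3 Complexity Analysis and the Iteration Bounds

### 3.1 A Technical Lemma

All the matrix analysis is contained in the following midpoint inequality.

**Lemma 3.1.** *Let $r>0$, and let $M,N\in S^n$ satisfy $M\pm N\succeq rE$. Then $(M+N)(M-N)$ has eigenvalues $w_1^2,\dots,w_n^2$ with all $w_i\ge r$, and*

$$\sum_i\psi(w_i)\le\Psi(M)-\frac{\psi'(r)}{2r}\|N\|^2.$$

*Proof.* Put $F=M+N$ and $G=M-N$. The product $FG$ is similar to $F^{1/2}GF^{1/2}\succeq rF\succeq r^2E$. It therefore has a real eigenbasis, with eigenvalues $w_i^2\ge r^2$. Applying the Gram–Schmidt process to this eigenbasis gives an orthonormal basis $u_1,\dots,u_n$ in which $FG$ is triangular with diagonal entries $w_i^2$.

Now $FG=M^2-N^2+(NM-MN)$, and the last term is skew-symmetric. Hence

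$$w_i^2=u_i^TFGu_i=u_i^TM^2u_i-\|Nu_i\|^2. \tag{7}$$

By (b), the function $s\mapsto\psi(\sqrt s)$ lies above its tangent at $w_i^2$. Applied to each eigenvalue of $M^2$, this says

$$\psi(M)\succeq\psi(w_i)E+\frac{\psi'(w_i)}{2w_i}\,(M^2-w_i^2E).$$

Evaluate both quadratic forms at $u_i$, and use (7) and then (b):

$$u_i^T\psi(M)u_i\ge\psi(w_i)+\frac{\psi'(w_i)}{2w_i}\|Nu_i\|^2\ge\psi(w_i)+\frac{\psi'(r)}{2r}\|Nu_i\|^2.$$

Summing over $i$ proves the lemma. $\square$

### 3.2 Decrease of $\Psi(V)$ in an Inner Iteration

**Lemma 3.2.** *Suppose $\delta=\delta(V)>0$. Let $r$ be as in Lemma 2.2 and put $L=\psi''(r)$. For $0<\alpha\le1/L$, and in particular for $\alpha=\tilde\alpha$, the point (4) is strictly feasible and*

$$\Psi(V_+)\le\Psi(V)-\alpha\delta^2.$$

*Proof.* By (a), $\psi''\le L$ on $[r,\infty)$. Since $\psi'(v_i)\ge-2\delta>\psi'(r)$, we have $v_i>r$ and

$$2\delta\le\psi'(v_i)-\psi'(r)\le L(v_i-r).$$

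Thus $v_i\ge r+2\alpha\delta$. By (3), both $V+\alpha D_X$ and $V+\alpha D_S$ are $\succeq rE$, which proves strict feasibility.

These two matrices are $M+N$ and $M-N$, where

$$M=V-\frac\alpha2\psi'(V),\qquad N=\frac\alpha2(D_X-D_S),\qquad\|N\|=\alpha\delta.$$

Lemma 3.1 and the bound $-\psi'(r)/r=4\delta/r\le L$ give

$$\Psi(V_+)\le\Psi(M)+\frac L2\alpha^2\delta^2.$$

The midpoint $M\succeq rE$ is a function of $V$, with eigenvalues $v_i-\frac\alpha2\psi'(v_i)\ge r$. The scalar Taylor formula therefore gives

$$\Psi(M)\le\sum_i\Big(\psi(v_i)-\frac\alpha2\psi'(v_i)^2+\frac{L\alpha^2}8\psi'(v_i)^2\Big)=\Psi(V)-2\alpha\delta^2+\frac L2\alpha^2\delta^2.$$

Together these yield $\Psi(V_+)\le\Psi(V)-(2-L\alpha)\alpha\delta^2\le\Psi(V)-\alpha\delta^2$. Finally, $\tilde\alpha\le1/L$ by Lemma 2.2. $\square$

#### 3.2.1 An Upper Bound for $\Psi$ after a $\mu$-update

**Lemma 3.3.** *If $\Psi(V)\le\tau$ and $0<\theta<1$, then $\Psi(V/\sqrt{1-\theta})\le\Psi_0$, where*

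$$\Psi_0=\min\Big\{\frac{n\theta+2\tau+2\theta\sqrt{2\tau n}}{2(1-\theta)},\ \ \frac{(q+2)(\theta\sqrt n+\sqrt{2\tau})^2}{2(1-\theta)}\Big\}. \tag{8}$$

*Proof.* Put $\beta=1/\sqrt{1-\theta}$ and $z_i=\sqrt{2\psi(v_i)}$. Then $\|z\|\le\sqrt{2\tau}$. By Lemma 2.1, $v_i\le1+z_i$, so $\|v\|\le\sqrt n+\sqrt{2\tau}$.

By (c), $\psi(\beta v_i)\le\psi(v_i)+\frac12(\beta^2-1)v_i^2$. Summing gives

$$\Psi(\beta V)\le\tau+\frac{\theta}{2(1-\theta)}(\sqrt n+\sqrt{2\tau})^2,$$

which equals the first expression in (8).

For the second, we claim that

$$\psi(\beta v_i)\le\frac{q+2}2\beta^2(\theta+z_i)^2.$$

If $\beta v_i\le1$, this holds because $\psi(\beta v_i)\le\psi(v_i)=z_i^2/2$. Otherwise it follows from Lemma 2.1, since $0<\beta v_i-1=\beta(v_i-\sqrt{1-\theta})\le\beta(z_i+\theta)$. Summing over $i$ and using $\sum_i(\theta+z_i)^2\le(\theta\sqrt n+\|z\|)^2$ finishes the proof. $\square$

### 3.3 Complexity of the Algorithm

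**Theorem 3.4.** *For any input allowed in Section 2.2, all iterates are strictly feasible. With $\Psi_0$ as in (8), the number $K$ of inner iterations in any outer iteration satisfies*

$$K\le\kappa\sqrt{\Psi_0},\qquad\kappa:=4+(2q+1)(4+8\sqrt2)\Big[1+\log\big(2+4\sqrt{2\Psi_0}\big)\Big]^{\frac{q+1}q}.$$

*The algorithm stops after at most $\kappa\sqrt{\Psi_0}\,\lceil\frac1\theta\log\frac n\varepsilon\rceil$ inner iterations in total.*

*Proof.* By Lemmas 3.2 and 3.3, the iterates remain strictly feasible, and every inner iteration begins with a value $\Psi=\Psi(V)$ satisfying $1\le\Psi\le\Psi_0$. By Lemma 2.3, $\delta\ge d:=\sqrt{\Psi/2}\ge1/\sqrt2$.

For $x\ge1/\sqrt2$ we have $\ell(x)>2\ge p$ and $\ell'(x)<1/x$. So $\ell(x)^p/x$ has negative logarithmic derivative, and

$$\frac{\Lambda(x)}{x^2}=\frac1{x^2}+(2q+1)\Big(4+\frac1x\Big)\frac{\ell(x)^p}x$$

is decreasing on this range. Hence

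$$\frac{\Lambda(\delta)}{\delta^2}\le\frac{\Lambda(d)}{d^2}=\frac{2+(2q+1)(2+4\sqrt{2\Psi})\big[1+\log(2+4\sqrt{2\Psi})\big]^p}{\Psi}\le\frac\kappa{2\sqrt\Psi},$$

where the last step uses $1\le\Psi\le\Psi_0$. Lemma 3.2 now gives

$$\Psi(V_+)\le\Psi-\frac{\delta^2}{\Lambda(\delta)}\le\Psi-\frac{2\sqrt\Psi}\kappa\le\Big(\sqrt\Psi-\frac1\kappa\Big)^2.$$

As $\sqrt\Psi>1/\kappa$, each inner iteration lowers $\sqrt\Psi$ by at least $1/\kappa$. Thus $K\le\kappa\sqrt{\Psi_0}$.

After $k\ge1$ outer iterations, $n\mu=n(1-\theta)^k<ne^{-\theta k}$. There are therefore at most $\lceil\frac1\theta\log\frac n\varepsilon\rceil$ outer iterations. $\square$

The value (8) is no larger than either of the two values of $\Psi_0$ used in [6], and the bound on $K$ increases with $\Psi_0$. Hence Theorem 3.4 contains [6, Theorem 3.14], including its constant. At termination, the duality gap is $\operatorname{tr}(XS)=\mu\|v\|^2<(1+\sqrt{2\tau/n})^2\varepsilon$.

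**Corollary 3.5.** *In addition, let $\varepsilon\le n/2$ and let $\theta$ be bounded away from $1$. The total number of inner iterations is*

$$O\Big(q\sqrt n\,(1+\log\sqrt n)^{\frac{q+1}q}\log\frac n\varepsilon\Big)\qquad\text{if }\theta=\Theta(1)\text{ and }\tau=O(n),$$

$$O\Big(q^{\frac32}(1+\log\sqrt q)^{\frac{q+1}q}\sqrt n\log\frac n\varepsilon\Big)\qquad\text{if }\theta=\Theta(1/\sqrt n)\text{ and }\tau=O(1).$$

*The implied constants do not depend on $n$, $q$ or $\varepsilon$.*

*Proof.* In the first case, the first expression in (8) gives $\Psi_0=O(n)$. In the second case, the second expression gives $\Psi_0=O(q)$. Substitute into Theorem 3.4, recalling that $p\le2$. $\square$

**Remark 3.6.** In [6] these bounds are printed with $\log\sqrt n$ and $\log\sqrt q$ in place of $1+\log\sqrt n$ and $1+\log\sqrt q$. The two forms agree up to constants when $n\ge2$ and $q\ge2$, respectively. The added $1$ is necessary in general, because the printed small-update bound vanishes at $q=1$. We have also written out the rounding of the number of outer iterations.

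**Remark 3.7.** The proof of Theorem 3.4 applies to any step that preserves strict feasibility and lowers $\Psi$ by at least $\tilde\alpha\delta^2$. This includes exact line search. By Lemma 3.2, it also includes the other default step, $1/\psi''(r)$, given in [6, (26)].

## 4 Concluding Remarks

We have recovered the iteration bounds of [6] from the Gram–Schmidt process and scalar calculus. The simplification comes from keeping the primal and dual steps together: their average is a function of $V$, and their difference enters only through its norm.

The decrease estimate for $\alpha\le1/\psi''(r)$ uses little about the kernel (1). It needs only that $\psi''$ is positive and decreasing, that $\psi'(t)/t$ is increasing, and that $-\psi'(r)\le r\psi''(r)$ at the point $r$ where $\psi'(r)=-4\delta$. The last inequality is all that remains of exponential convexity. The same argument therefore applies to other kernels with these properties. It would be interesting to find an equally short version of Lemma 3.1 for general symmetric cones.
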